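# POOL: Near-Optimal Joint Power Control and Scheduling with Few Interference Patterns in Planar Path-Loss Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—By Carathéodory's theorem, joint power control and scheduling of $M$ interfering links needs at most $M+1$ time slots. This paper shows that far less network-wide scheduling suffices when the links lie in the plane and the gains follow a path-loss law with exponent at least two. Let $L$ bound the logarithms of $M$ and of the range of distances, power limits and noise levels. Every schedule can be replaced by one with $(L/\epsilon)^{O(1)}$ interference patterns in which every link keeps a fraction $1-\epsilon$ of its rate, however small that rate is. Within a pattern, almost identical links take turns in groups that need no mutual synchronization. Ordinary slots can replace patterns at the cost of an explicit factor, which is best possible in a sense made precise and tends to one at low SNR. When active links must meet a minimum SINR, this structure yields an algorithm, referred to as POOL, for any sum of nonnegative non-decreasing utilities, concave or not. It is optimal up to factors $1-\epsilon$ in utility, rate and SINR threshold. For fixed $\epsilon$ and threshold, it runs in quasi-polynomial time whenever $L$ is polylogarithmic in $M$. Without a minimum SINR, even linear utilities are NP-hard to approximate within some constant. Without geometry, linearly many patterns can be necessary.

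**Index Terms**—Power Control, Scheduling, Non-convex Optimization, Approximate Carathéodory Theorem, Approximation Scheme, Sigmoidal Utility.

## I. INTRODUCTION

### A. Motivation and Related Work

A dense wireless network manages interference in two ways. It adjusts transmission powers, and it separates links in time. The second way is expensive, because the whole network must agree on a frame and someone must decide what happens in each of its slots.

Qian and Zhang [1] formulated the joint problem for arbitrary monotonic utilities, extending the pure power control problem of [2]. They reduced a schedule to $M+1$ slots by Carathéodory's theorem and searched the resulting space with the S-MAPEL algorithm, whose convergence speed they left open. For general gains the problem is NP-hard [3]. Their experiments use path-loss networks, where one slot can be much worse than $M+1$. Two questions follow. How much scheduling does a path-loss network really need? If it needs little, can non-concave utilities be optimized without an exponential search?

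Existing bounds do not settle the first question. Zhuang, Guo and Honig [4] showed that $M$ reuse patterns suffice for $M$ base stations, which is again linear. Approximate Carathéodory theorems [5], [6] sample $O(\epsilon^{-2}\log M)$ slots, but they give each link an additive error of $\epsilon$ times its peak rate. In a dense network, that error can exceed the entire rate of almost every link.

*Motivating Example:* Let 1000 links share one transmitter location and one receiver location, each with a signal-to-noise ratio (SNR) of 20 dB. Table I compares four schedules. Sampling starves most links. The links are interchangeable, however, so they can be pooled. They may take turns as one group, which looks like a single steady transmitter from outside. They may also transmit together, at a bounded loss.

TABLE I: FOUR SCHEDULES FOR 1000 CO-LOCATED LINKS

| Schedule | Network-wide phases | Smallest rate (nats) |
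|---|---|---|
| One slot per link | 1000 | $4.6\times10^{-3}$ |
| A sample of 100 of these slots | 100 | $0$ |
| One group taking turns | 1 | $4.6\times10^{-3}$ |
| All links on together | 1 | $1.0\times10^{-3}$ |

In a general network, links of many lengths overlap, and a long link may be usable only during the rare moments when many short links near its endpoints are silent. We show that pooling works nevertheless.

Related structural results concern special regimes. Xi and Yeh [7] showed that logarithmically many sub-bands resolve half-duplex conflicts. Negi and Rajeswaran [8] showed that simultaneous transmission is optimal in random networks whose bandwidth is large enough to make interference negligible. Our results allow arbitrarily strong interference and preserve the rate of each link.

On the second question, Kesselheim gave a constant-factor algorithm for the number of simultaneous links [9] and an $O(\log M)$-approximation for single-slot utilities with flexible rates [10]. Halldórsson and Tonoyan [11] obtained $O(\log\log\Delta)$-approximations for weighted rate maximization and fractional scheduling with rate control, where $\Delta$ measures the diversity of lengths and rates. They assume an interference-limited network and a minimum signal-to-interference ratio. These algorithms run in polynomial time and apply to more general metrics than ours. We know of no earlier approximation scheme for non-concave utilities of time-averaged rates under cumulative interference.

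### B. Contributions

The positive results assume planar path loss with a fixed exponent $\alpha\ge2$. The parameter $L$ is $O(\log M)$ when distances, power limits and noise levels have polynomial range.

- Every achievable rate vector is achieved within a factor $1-\epsilon$, link by link, with $(L/\epsilon)^{O(1)}$ patterns (Theorem 1). No further assumption is made on density, link lengths or SNR.
- With $(L/\epsilon)^{O(1)}$ ordinary slots, a link of SNR $S$ keeps a fraction $(1-\epsilon)\psi(S)$ of its rate, where
$$\psi(S)=\frac{S}{(1+S)\ln(1+S)}.$$
Links that had at least an $\epsilon$ fraction of their interference-free capacity keep a fraction $1-\epsilon$ (Theorem 2). Subject to this second guarantee, $\psi$ cannot be improved with $o(M)$ slots (Proposition 1).
- Suppose active links need a signal-to-interference-plus-noise ratio (SINR) of at least $\gamma_0\in(0,1]$. Then POOL maximizes any sum of nonnegative non-decreasing utilities in time $2^{(L/(\epsilon\gamma_0))^{O(1)}}$, up to factors $1-\epsilon$ in utility, rate and threshold (Theorem 3).
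- Some planar networks need $\Omega(\log M)$ patterns, and dropping the minimum SINR makes approximation NP-hard (Proposition 2). General gain matrices can need $\Omega(M)$ patterns (Proposition 3).

The exponents are large, so these are results on structure and complexity rather than ready-made protocols. The main new step is a multiscale pooling construction. The sampling step is that of [5], [6]. The algorithm also uses random shifting [12], [13] and far-field aggregation [14].

### C. Organization

Section II sets up the model. Section III states the structure theorems, and Section IV develops POOL. Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. SYSTEM FORMULATION

Link $i\in\{1,\dots,M\}$ has a transmitter at $T_i\in\mathbb R^2$, a receiver at $R_i\in\mathbb R^2$, a power limit $P_i$ and noise power $n_i$. The gain from $T_i$ to $R_j$ is $G_{ij}=|T_i-R_j|^{-\alpha}$, with $\alpha\ge2$ fixed. The link has length $\ell_i=|T_i-R_i|$ and SNR $S_i=G_{ii}P_i/n_i$.

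*Definition 1 (Range):* The network has range $L$, an integer with $L\ge2$, if in suitable units
$$M\le2^L,\qquad 1\le|T_i-R_j|<2^L,\qquad 2^{-L}\le P_i,n_i\le2^L\qquad\forall i,j.$$

Throughout, $0<\epsilon\le1/2$. Constants $C$ and those hidden in $O(\cdot)$ depend only on $\alpha$. We write $\mathrm{poly}$ for a quantity bounded by $(L/\epsilon)^C$.

### A. Preliminaries—Scheduling with Slots

For a power vector $\mathbf p\succeq\mathbf 0$, let $I_i(\mathbf p)=\sum_{j\ne i}G_{ji}p_j$ be the interference at $R_i$, and let $Y_i(\mathbf p)=n_i+I_i(\mathbf p)+G_{ii}p_i$ be the total received power. The SINR and the signal fraction of link $i$ are
$$\gamma_i(\mathbf p)=\frac{G_{ii}p_i}{n_i+I_i(\mathbf p)},\qquad s_i(\mathbf p)=\frac{G_{ii}p_i}{Y_i(\mathbf p)}=\frac{\gamma_i(\mathbf p)}{1+\gamma_i(\mathbf p)}.$$

A *schedule* divides unit time into finitely many slots and uses one power vector with $0\le p_i\le P_i$ in each. We regard it as a random vector $\mathbf p$, with the slot lengths as probabilities. Its rates, in nats, are
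$$r_i=\mathbb E\ln(1+\gamma_i(\mathbf p)).$$
By Carathéodory's theorem, this covers every rate vector of the continuous-time problem in [1].

### B. Scheduling with Patterns

*Definition 2 (Pattern):* A pattern is a family of disjoint *groups* of links. Each member $i$ of a group has a power $p_i\le P_i$ and a time share $x_i\ge0$. The shares in each group sum to at most one, and links in no group are silent. The *guaranteed SINR* of a member is
$$\hat\gamma_i=\frac{G_{ii}p_i}{n_i+\sum_{\mathcal E\not\ni i}\max_{j\in\mathcal E}G_{ji}p_j},\tag{1}$$
where $\mathcal E$ runs over the groups. Its rate in the pattern is $x_i\ln(1+\hat\gamma_i)$.

A schedule with $K$ patterns runs them for durations that sum to at most one, and its rates are the duration-weighted sums.

*Remark 1:* These rates are achieved when the members of each group take turns. Because (1) allows for the worst member of every other group, different groups need not align their turns. Many power vectors may occur, but the network as a whole switches only $K$ times. A slot is a pattern whose groups are singletons with share one.

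## III. JOINT POWER CONTROL AND SCHEDULING WITH FEW PATTERNS

We first record three consequences of path loss, and then state the structure theorems.

### A. Bundles

A *cell* is a dyadic square $[a2^g,(a+1)2^g)\times[b2^g,(b+1)2^g)$ with $a,b,g\in\mathbb Z$. Its *level* is $g$.

*Definition 3 (Bundle):* The *scale* of link $i$ is $h_i=\lfloor\log_2\ell_i\rfloor$. A bundle of scale $h$ consists of all links of scale $h$ whose transmitters lie in a given cell of level $h$. That cell is the *home* of the bundle.

*Lemma 1:* For every bundle $\mathcal B$ and every $\mathbf q\succeq\mathbf 0$, we have $\sum_{i\in\mathcal B}s_i(\mathbf q)\le4^\alpha$.

The next lemma shows that little is lost by silencing links whose endpoints nearly collide with those of well-received links. The bound does not depend on how many well-received links there are.

*Lemma 2:* Let $\mathbf q\succeq\mathbf 0$, let $\sigma,\eta\in(0,1]$, and let $\mathcal B$ have scale $h$. Let $\mathcal N$ be the set of $j\in\mathcal B$ for which some link $i$ satisfies
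$$s_i(\mathbf q)\ge\sigma\quad\text{and}\quad\min\{|T_i-R_j|,|T_j-R_i|\}\le\eta\,2^{\min(h,h_i)}.$$
Then $\sum_{j\in\mathcal N}s_j(\mathbf q)\le2(7\eta)^\alpha/\sigma$.

Such losses are small for a bundle, but they may be the whole rate of one link. We repay them during a short *background period*.

*Lemma 3:* There is $\delta\ge1/\mathrm{poly}$, depending only on $\alpha,L,\epsilon$, with the following property. Let $\mathbf z\succeq\mathbf 0$ satisfy $\sum_{i\in\mathcal B}z_i\le\delta$ for every bundle.

(a) If $z_i\le\delta S_i$ for all $i$, then $\mathrm{poly}$ slots of total length $\epsilon$ deliver rates at least $\mathbf z$.

(b) If $\epsilon\le\gamma_0\le1$ and $z_i=0$ whenever $S_i<\gamma_0$, then $\mathrm{poly}$ patterns of total length $\epsilon$ deliver rates at least $\mathbf z$, with all guaranteed SINRs at least $\gamma_0/(1+\epsilon)$.

The lemmas are proved in Appendix A. The first two are related to the sparsity bounds in [9], [11]. The third uses the familiar coloring by length class and grid position [15].

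### B. Compression of a Schedule

*Theorem 1:* In a planar path-loss network of range $L$, let $\mathbf r$ be the rate vector of any schedule. There is a schedule with $(L/\epsilon)^{O(1)}$ patterns whose rates satisfy
$$r_i'\ge(1-\epsilon)r_i\qquad\forall i.$$
Any two links $i,j$ in one group use the same power and satisfy $|T_i-T_j|\le\epsilon\ell_i$ and $|R_i-R_j|\le\epsilon\ell_i$.

Since the guarantee holds for each link, it applies to every monotonic utility and preserves all minimum-rate requirements up to the factor $1-\epsilon$. If the members of a group share its power instead of its time, patterns become slots.

*Theorem 2:* In a planar path-loss network of range $L$, let $\mathbf p$ be any schedule and $\mathbf r$ its rate vector. There is a schedule with $(L/\epsilon)^{O(1)}$ slots whose rates satisfy
$$r_i'\ge(1-\epsilon)\,\mathbb E s_i(\mathbf p)\ge(1-\epsilon)\psi(S_i)\,r_i\qquad\forall i,\tag{2}$$
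and $r_i'\ge(1-\epsilon)r_i$ for every link with $r_i\ge\epsilon\ln(1+S_i)$.

Both theorems are proved in Appendix B. The second inequality in (2) holds because $s_i=\psi(\gamma_i)\ln(1+\gamma_i)$, the function $\psi$ is decreasing, and $\gamma_i\le S_i$.

*Remark 2:* We have $\psi(S)\ge1/(1+\ln(1+S))$. Short frames therefore lose only a constant factor at bounded SNR. They lose almost nothing against schedules that operate at low SINR.

The idea of the proof is as follows. Sampling fails only for *bursts*, the rare slots in which a link runs far above its average rate. Around each endpoint of a burst we choose a cell that its bundle seldom uses, and we clear a guard zone around that cell. Bursts with the same cells, power and interference level then become interchangeable, and each bundle has only $\mathrm{poly}$ such types. Pooling the links of a type removes the bursts, so sampling succeeds. The background period repays the traffic lost to guard zones and rare types.

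## IV. THE POOL ALGORITHM

Fix $\gamma_0\in(0,1]$, the lowest SINR at which a link may operate. Let each $U_i:[0,\infty)\to[0,\infty)$ be non-decreasing. We consider
$$\begin{aligned}&\text{maximize}&&\textstyle\sum_iU_i(r_i)\\&\text{subject to}&&p_i=0\ \text{ or }\ \gamma_i(\mathbf p)\ge\gamma_0,\quad\text{for all }i\text{ and all slots},\end{aligned}\tag{$P_{\gamma_0}$}$$
over schedules with any number of slots. Let $\mathrm{OPT}$ be the supremum. A rate demand can be expressed by a utility that is zero below the demand, so admission control is included. Demands that must be met for every link are not included.

### A. Reformulation

We search over descriptions of groups and decide their membership afterwards. Let $\delta$ be as in Lemma 3. Let $\kappa\ge1/\mathrm{poly}$ and $m,K\le\mathrm{poly}$ be the parameters fixed in Appendix B, which depend only on $\alpha,L,\epsilon$. The constants $C,C_1,C_2$ below are sufficiently large.

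*Definition 4 (Channel):* A channel of a bundle $\mathcal B$ of scale $h$ is a tuple $(A,A',\pi,J)$. Here $A$ and $A'$ are cells with sides in $[\kappa,\kappa2^h]$ that contain, respectively, the transmitter and the receiver of some link of $\mathcal B$. The power $\pi$ and the interference budget $J$ are integer powers of $1+\epsilon$ in $[\epsilon^32^{-L},2^{CL}]$. A link $i\in\mathcal B$ *may use* the channel if $T_i\in A$, $R_i\in A'$, $\pi\le P_i$, and
$$\Gamma_i:=\frac{G_{ii}\pi}{n_i+J}\ge(1-C_1\epsilon)\gamma_0.$$

*Definition 5 (Selection):* An *option* for a bundle lists at most $m$ channels for each of $K$ patterns. A selection chooses one option per bundle. It is *$\lambda$-valid* if every channel $a$ satisfies
$$\sum_{b\ne a}\pi_b\operatorname{dist}(A_b,A'_a)^{-\alpha}\le\lambda J_a,\tag{3}$$
where $b$ runs over the channels of all bundles in the same pattern.

Given an option, an *allocation* gives each link $i$ of the bundle a share $x_i^k$ of at most one channel that it may use in each pattern $k$. If $S_i\ge\gamma_0$, the link may also receive a share $x_i^0$ of the bundle's background traffic. Shares are multiples of $1/\lceil M/\epsilon\rceil$, and they sum to at most one on each of these at most $Km+1$ resources. The *value* of the option is
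$$V_{\mathcal B}=\max_{\text{allocations}}\sum_{i\in\mathcal B}U_i\big((1+C_2\epsilon)\tilde r_i\big),\qquad\tilde r_i=\delta x_i^0+\frac1K\sum_{k=1}^Kx_i^k\ln(1+\Gamma_i^k),\tag{4}$$
where $\Gamma_i^k$ refers to the channel that link $i$ uses in pattern $k$. The value of a selection is $\sum_{\mathcal B}V_{\mathcal B}$.

A bundle has $2^{\mathrm{poly}}$ options. Each value (4) is computed in time $2^{\mathrm{poly}}$ by dynamic programming over the links, with the amounts used of the resources as the state. This step needs no concavity.

### B. The Algorithm

It remains to choose options jointly subject to (3). Appendix C defines a shifted hierarchy of *boxes*, a notion of a *padded* transmitter, and local constraints that approximate (3). With these, the procedure is as follows.

**Algorithm 1** The POOL Algorithm

1. **Initialization:** Replace $\epsilon$ by a sufficiently small constant multiple of $\min\{\epsilon,\gamma_0\}$. List the options of every bundle.
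2. **for** each shift of the boxes **do**
3. &emsp;Set aside the links whose transmitters are not padded.
4. &emsp;Compute (4) over the remaining links, for every option.
5. &emsp;By recursion over the boxes, find a selection of maximum value that satisfies the local constraints.
6. **end for**
7. Take the best selection and its allocations. Make the users of each channel a group with power $\pi$, and run each pattern for time $(1-\epsilon)/K$.
8. Deliver $z_i=\delta x_i^0$ in the remaining time by Lemma 3(b).

### C. Global Near-Optimality

Running time counts elementary operations on real numbers and evaluations of the $U_i$.

*Theorem 3:* In a planar path-loss network of range $L$, POOL runs in deterministic time $2^{(L/(\epsilon\gamma_0))^{O(1)}}$. It returns a schedule with $(L/(\epsilon\gamma_0))^{O(1)}$ patterns in which every active link has guaranteed SINR at least $(1-\epsilon)\gamma_0$. Its rates satisfy
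$$\sum_iU_i\Big(\frac{r_i'}{1-\epsilon}\Big)\ge(1-\epsilon)\,\mathrm{OPT},$$
where $\mathrm{OPT}$ is the optimum of Problem $P_{\gamma_0}$.

The proof is in Appendix C.

*Remark 3:* Consider the sigmoidal utility $U(r)=1/(1+e^{-a(r-b)})$ of [1], with $a,b>0$. It satisfies
$$\frac{rU'(r)}{U(r)}=\frac{ar}{1+e^{a(r-b)}}\le ab+1.$$
Hence $U((1-\epsilon)r)\ge(1-\epsilon)^{ab+1}U(r)$. If $ab\le B$ for every link, the actual utility of the returned schedule is at least $(1-\epsilon)^{B+2}\,\mathrm{OPT}$.

## V. PERFORMANCE LIMITS

### A. The Price of Ordinary Slots

*Proposition 1:* Fix $S>0$ and a sufficiently small $\epsilon$. For every $N$ there are a path-loss network with links $0,\dots,N$ and a schedule with rates $\mathbf r$ such that $S_1=\dots=S_N=S$, $r_0\ge\epsilon\ln(1+S_0)$, and the following holds. Any schedule with at most $\epsilon^2N$ slots and $r_0'\ge(1-\epsilon)r_0$ has
$$r_i'\le(\psi(S)+O_S(\epsilon))\,r_i\quad\text{for some }i\ge1.$$

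*Proof:* Put all transmitters at one point and all receivers at a second point, at distance one. Let $n_i=1$, $P_0=\epsilon$, and $P_i=S$ for $i\ge1$. Link 0 is always on and the others take turns, all at full power. Then
$$r_0=\ln\Big(1+\frac{\epsilon}{1+S}\Big),\qquad r_i=\frac1N\ln\Big(1+\frac S{1+\epsilon}\Big).$$
By concavity, $r_0\ge\ln(1+\epsilon)/(1+S)\ge\epsilon\ln(1+S_0)$.

In a slot where links $1,\dots,N$ use total power $Q$, their signal fractions sum to at most $Q/(1+Q)$, and link 0 has rate at most $\epsilon/(1+Q)$. The new schedule therefore satisfies
$$\mathbb E\sum_{i\ge1}s_i\le1-\frac{r_0'}\epsilon\le\frac S{1+S}+O(\epsilon).$$
Each slot has at most $1/\epsilon$ links with $s_i>\epsilon$, so at least $(1-\epsilon)N$ of the links $1,\dots,N$ never exceed this value. Their rate in any slot is $-\ln(1-s_i)\le s_i/(1-\epsilon)$. Averaging over these links gives the claim. ∎

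Without the condition on link 0, the same argument gives the bound $1/\ln(1+S)+O_S(\epsilon)$. Its main term agrees with $\psi(S)$ to first order at high SNR.

### B. Weak Links

*Proposition 2:* Consider planar path-loss networks with equal power limits, equal noise levels and $L=O(\log M)$.

(a) In some such networks, a fixed positive fraction of an achievable rate vector requires $(\frac12-o(1))\log_2M$ patterns.

(b) Without a minimum SINR, it is NP-hard to approximate the maximum weighted sum rate within some constant factor less than one.

*Proof:* Take a simple digraph on vertices $1,\dots,N$ with $M$ arcs and no isolated vertices. Represent arc $uv$ by a link from $(uN^2,0)$ to $(vN^2,1)$, with power limit $N$ and noise one. Links leaving $v$ reach the receivers at $v$ with gain one. All other links together contribute at most $1/N$ there, and $S_i\le N^{-3}$. Activating a directed cut at full power therefore gives each of its links rate at least $(1-2/N)S_i$.

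(a) Use the complete digraph. A uniformly random cut gives $r_i\ge S_i/5$ for large $N$. Suppose $K$ patterns give every link at least $cS_i$, and let $N>c^{-2}$. Every link is then *useful* in some pattern, meaning that $x_i\hat\gamma_i\ge cS_i$. A useful link has $x_i\ge c$ and $p_i\ge cN$, and its denominator in (1) is at most $1/c$.

It follows that a useful link into $v$ and a useful link out of $v$ lie in the same group. When both kinds exist in a pattern, at most $1/c$ useful links meet $v$.

As in the duplexing problem of [7], label each vertex with the set of patterns in which it has a useful outgoing link. If $u\ne v$ have the same label, then $v$ has both kinds in any pattern where $uv$ is useful. Counting these ordered pairs gives $N^2/2^K-N\le KN/c$. Hence $K\ge(1-o(1))\log_2N$.

(b) Give link $i$ weight $1/S_i$, rounded to a rational if necessary. A linear objective is maximized by one slot. Let $D^*\ge M/4$ be the size of a maximum directed cut. The optimum is at least $(1-2/N)D^*$.

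Conversely, let $Nt_v$ be the largest power on a link leaving $v$, with $t_v=0$ if there is none. Link $uv$ contributes at most
$$\frac{t_u}{1+Nt_v}\le t_u(1-t_v)+\frac1N.$$
Placing each $v$ on the source side independently with probability $t_v$ shows that the total is at most $D^*+M/N\le(1+4/N)D^*$. Maximum directed cut is NP-hard to approximate within some constant factor less than one [16], and the claim follows. ∎

Thus the quasi-polynomial guarantee of Theorem 3 does not extend to $\gamma_0=0$ unless every problem in NP can be solved in quasi-polynomial time.

### C. Arbitrary Gain Matrices

*Proposition 3:* Let $t$ divide $M\ge4$. There are a gain matrix with entries in $[M^{-1},M^5]$ and an achievable $\mathbf r$ such that any schedule with at most $M/(2t)$ patterns has $r_i'\le(6/t)r_i$ for some $i$.

*Proof:* Let all direct gains, power limits and noise levels be one. Split the links into blocks of size $t$, with cross gains $M^{-1}$ inside a block and $M^5$ between blocks. Activating the blocks in turn gives $r_i\ge t/(3M)$.

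Call a link useful in a pattern if $x_i\hat\gamma_i\ge M^{-2}$. Its power is then at least $M^{-2}$, and its denominator in (1) is at most $M^2$. Useful links from different blocks must therefore share a group. So the useful links of a pattern lie either in one block or in one group.

Patterns of the first kind make at most $M/2$ links useful in total. The remaining links have sum rate at most $\ln2+1/M\le1$ in every pattern, so one of them receives at most $2/M$. ∎

## VI. CONCLUSION

In planar path-loss networks, the number of network-wide patterns needed to preserve every rate up to a factor $1-\epsilon$ is polynomial in $L/\epsilon$. The rest of scheduling is turn-taking among almost identical links, and power control can replace it at the price $\psi$. Under a minimum SINR, this structure gives an approximation scheme for non-concave utilities, with slack in the rates and the threshold. The scheme is quasi-polynomial when $L$ is polylogarithmic.

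The best exponent in Theorem 1 remains open, as do the case $\alpha<2$, a polynomial-time version of Theorem 3, and a version with compulsory rate demands.

## APPENDIX

We may assume that $\epsilon$ is below a constant depending on $\alpha$. For the theorems it suffices to prove each guarantee with $O(\epsilon)$ in place of $\epsilon$.

### A. Proofs of Lemmas 1–3

For links $i,j$ in one bundle of scale $h$,
$$|T_j-R_i|\le(\sqrt2+2)2^h\le4\cdot2^h,\qquad G_{ii}\le2^{-h\alpha}.\tag{5}$$

*Proof of Lemma 1:* Let $Q=\sum_{j\in\mathcal B}q_j$, which we may assume positive. By (5), $Y_i\ge Q(4\cdot2^h)^{-\alpha}$ for $i\in\mathcal B$. Hence $s_i\le4^\alpha q_i/Q$. ∎

*Proof of Lemma 2:* Put $\mu_i=2^{\min(h,h_i)}$ and $\nu_i=2^{\max(h,h_i)}$, so that $\mu_i\nu_i=2^h2^{h_i}$. A link with $s_i\ge\sigma$ satisfies
$$q_i\ge\sigma2^{h_i\alpha}Y_i.\tag{6}$$
Let $\mathcal N_1$ contain the $j\in\mathcal N$ with $|T_i-R_j|\le\eta\mu_i$ for some such $i$, and let $\mathcal N_2=\mathcal N\setminus\mathcal N_1$. Let $Q_1,Q_2$ be the total powers of these sets. We claim that for $e=1,2$,
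$$Y_j\ge\sigma(7\eta2^h)^{-\alpha}Q_e\qquad\forall j\in\mathcal N_e.\tag{7}$$
Together with (5), this gives $\sum_{\mathcal N_e}s_j\le(7\eta)^\alpha/\sigma$ and proves the lemma.

Let $j\in\mathcal N_1$ have witness $i$. The path through $R_j$ and $T_i$ shows that every transmitter of $\mathcal B$ is within $4\cdot2^h+\mu_i+2\cdot2^{h_i}\le7\nu_i$ of $R_i$. Thus $Y_i\ge Q_1(7\nu_i)^{-\alpha}$. Combining this with (6) and $Y_j\ge q_i(\eta\mu_i)^{-\alpha}$ gives (7).

For $\mathcal N_2$, assign each of its links to one witness. Let $Q^{(i)}$ be the total power assigned to witness $i$. Then $Y_i\ge Q^{(i)}(\eta\mu_i)^{-\alpha}$. The path through $R_i$ and the transmitter of an assigned link shows that $T_i$ is within $7\nu_i$ of every receiver of $\mathcal B$. By (6), every $j\in\mathcal B$ therefore satisfies
$$Y_j\ge\sum_iq_i(7\nu_i)^{-\alpha}\ge\sigma(7\eta2^h)^{-\alpha}\sum_iQ^{(i)},$$
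where the sums run over the witnesses used. This is (7). ∎

*Proof of Lemma 3:* Let $N=\lceil CL/\epsilon\rceil$ with $C$ large. For a link of scale $h$, consider the cell of level $h-2$ containing its transmitter. Put two links in the same *class* if they have the same scale, the same $\lfloor\log_2n_i\rfloor$, and cells whose integer coordinates agree modulo $4N$. There are at most $D=16N^2L(2L+1)$ classes. Give each class time $\epsilon/D$, and set
$$\delta=\frac{\epsilon^2}{3\cdot4^\alpha D}.$$
The links of one class in one cell form a *cluster*, which lies in one bundle.

Suppose the active links of each cluster satisfy $\sum_jG_{jj}p_j/n_j\le1$. For any link $i$ of the class, each cluster then radiates at most $2n_i2^{(h+1)\alpha}$. The receiver $R_i$ is at least $2^{h-1}$ from its own cluster's cell, so that cluster contributes at most $2\cdot4^\alpha n_i$.

The other cells of the class form square rings. Ring $k$ has $8k$ cells, all at distance at least $kN2^{h-1}$ from $R_i$, and only rings with $k\le2^{L+1}$ contain transmitters. Since $\alpha\ge2$, they contribute at most
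$$2n_i(4/N)^\alpha\sum_{k\le2^{L+1}}8k^{1-\alpha}\le\epsilon n_i.$$

(a) Let all links of the class transmit with $G_{ii}p_i=n_iz_i/\delta$. Then $p_i\le P_i$ and $Y_i\le3\cdot4^\alpha n_i$. Since $\ln(1+\gamma_i)\ge s_i$, link $i$ receives at least $(\epsilon/D)z_i/(3\cdot4^\alpha\delta)\ge z_i$.

(b) In each cluster, form a group from the links with $z_i>0$, with $G_{ii}p_i=\gamma_0n_i$ and $x_i=z_i/\delta$. Then $p_i\le P_i$ and $\hat\gamma_i\ge\gamma_0/(1+\epsilon)$, so $\ln(1+\hat\gamma_i)\ge\epsilon/3$. Link $i$ receives at least $(\epsilon/D)(z_i/\delta)(\epsilon/3)\ge z_i$. ∎

### B. Proofs of Theorems 1 and 2

Give each link a rate function $\phi_i$. For Theorem 1, take $\phi_i(\gamma)=\ln(1+\gamma)$. For Theorem 2, make the same choice if $r_i\ge\epsilon\ln(1+S_i)$, and otherwise take $\phi_i(\gamma)=\gamma/(1+\gamma)$.

In either case $\phi_i$ is increasing and concave, $t\mapsto\phi_i(\gamma/t)$ is convex, and
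$$\frac\gamma{1+\gamma}\le\phi_i(\gamma)\le\ln(1+\gamma)\le\gamma.$$
In particular, $\phi_i(a\gamma)\ge a\phi_i(\gamma)$ for $0\le a\le1$. The goal is to give link $i$ the rate $(1-O(\epsilon))\rho_i$, where $\rho_i=\mathbb E\phi_i(\gamma_i(\mathbf p))$. Links with $\rho_i=0$ are never active and are ignored.

Take $\delta$ from Lemma 3 and set
$$\Lambda=4L,\qquad\sigma=\epsilon^2,\qquad m=\lceil4^\alpha/\sigma\rceil.$$
Let $\eta\le1/2$ be largest such that $2\Lambda(7\eta)^\alpha/\sigma\le\delta/3$. Let $\kappa$ be the largest power of two not exceeding $\epsilon\eta/2$. Three thresholds $\theta_1,\theta_2,\theta_3$ are chosen below, in this order. All these parameters lie between $1/\mathrm{poly}$ and $\mathrm{poly}$, and they depend only on $\alpha,L,\epsilon$.

*1) Strengthening the bursts*

Link $i$ *bursts* in a slot if $\phi_i(\gamma_i(\mathbf p))>\rho_i/\theta_3$. By Markov's inequality, this has probability at most $\theta_3$. An active link that does not burst is *steady*.

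Define a random vector $\mathbf q$ by making independent choices given $\mathbf p$. If $i$ bursts with $\gamma_i(\mathbf p)<\epsilon$, call it *boosted* and set
$$q_i=\begin{cases}\epsilon p_i/\gamma_i(\mathbf p)&\text{with probability }\gamma_i(\mathbf p)/\epsilon,\\0&\text{otherwise.}\end{cases}$$
For every other link set $q_i=p_i$. Thus $\mathbb E[\mathbf q\mid\mathbf p]=\mathbf p$. Boosting may violate power limits, which Step 4 restores. An *outcome* means a value of $(\mathbf p,\mathbf q)$.

Let $\bar\gamma_i=G_{ii}q_i/(n_i+I_i(\mathbf p))$, and define the *credit*
$$c_i=\min\{\phi_i(\gamma_i(\mathbf q)),\,2\phi_i(\bar\gamma_i)\}.$$
We have $\gamma_i(\mathbf q)=\bar\gamma_i/t$, where $t=(n_i+I_i(\mathbf q))/(n_i+I_i(\mathbf p))$ has mean one given $\mathbf p$ and $q_i$. The tangent
$$\phi_i(\bar\gamma_i)+\bar\gamma_i\phi_i'(\bar\gamma_i)(1-t)$$
lies below the first term of the minimum by convexity in $t$. It lies below the second because $\gamma\phi_i'(\gamma)\le\phi_i(\gamma)$. Hence $\mathbb E[c_i\mid\mathbf p,q_i]\ge\phi_i(\bar\gamma_i)$.

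For a boosted link with $\gamma=\gamma_i(\mathbf p)$, the mean $\mathbb E[\phi_i(\bar\gamma_i)\mid\mathbf p]=(\gamma/\epsilon)\phi_i(\epsilon)$ lies between $\phi_i(\gamma)/(1+\epsilon)$ and $\phi_i(\gamma)$. For any other link, $\bar\gamma_i=\gamma_i(\mathbf p)$. Writing $\mathbb E[X;\mathcal F]$ for $\mathbb E[X\mathbf 1_{\mathcal F}]$, we obtain
$$(1-\epsilon)\rho_i\le\mathbb Ec_i\le2\rho_i,\qquad\mathbb E[c_i;\,i\text{ bursts}]\le2\theta_3S_i.\tag{8}$$
A steady link has $c_i\le2\min\{S_i,\rho_i/\theta_3\}$.

Definition 1 gives $G_{ii}q_i\le2^{2L+1}$, and so $\gamma_i(\mathbf q)\le2^{3L+1}$. The inequality $\ln(1+\gamma)\le(1+\ln(1+\gamma))\frac\gamma{1+\gamma}$ then yields
$$c_i\le\Lambda s_i(\mathbf q).\tag{9}$$

At a given outcome, a bursting link with $s_i(\mathbf q)\ge\sigma$ is a *token*. By Lemma 1, a bundle has at most $m$ tokens.

We abandon the credit of bursting links that are not tokens. Such a credit is at most $2\sigma$, and it is nonzero only if $\bar\gamma_i\ge\epsilon$. That event has probability at most $2\rho_i/\epsilon$, since $\mathbb E\phi_i(\bar\gamma_i)\le\rho_i$. The expected loss is therefore at most $4\epsilon\rho_i$.

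*2) Cells and guard zones*

Fix a bundle $\mathcal B$ of scale $h$. A cell is *light* for its transmitters if the expected number of tokens of $\mathcal B$ with transmitter in that cell is at most $\theta_1$. For $i\in\mathcal B$, consider the cells containing $T_i$ with sides $\kappa,2\kappa,\dots,\kappa2^h$. Let $A_i$ be the largest light one, or the smallest one if none is light. Define $A'_i\ni R_i$ in the same way, using receivers. These cells do not depend on the outcome.

Every chosen cell of side greater than $\kappa$ is light. Also, $\mathcal B$ has only $\mathrm{poly}$ distinct chosen cells. Indeed, $O(\kappa^{-2})$ of them have side $\kappa2^h$. Each of the others is a child of a cell that is not light, and for each side and each kind of endpoint there are at most $m/\theta_1$ such cells.

The *guard zone* of a cell $A$ is the set of points within distance $\operatorname{side}(A)/\epsilon$ of it. Link $j$ is *silenced* if, for some token $i$, either $R_j$ lies in the zone of $A_i$ or $T_j$ lies in the zone of $A'_i$. A point of the zone and a point of the cell are at distance at most
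$$2\operatorname{side}(A)/\epsilon\le\eta\operatorname{side}(A)/\kappa.\tag{10}$$
Transmitter–receiver distances are at least one, so cells of side $\kappa$ silence nobody.

Each of the following events has probability $O(L^2\kappa^{-2}\theta_1)$:

(i) a given link is silenced;

(ii) some link of a given bundle of scale $h$ is silenced by a cell of side greater than $\kappa2^h$.

To see this, count the cells that could be responsible. If the token's bundle has scale $h'$, its home is within $O(2^{h'})$ of an endpoint of the given link in case (i). In case (ii) we have $h'>h$, and its home is within $O(2^{h'})$ of the given bundle's home. This leaves $O(L)$ bundles. For each of them and each of at most $L$ sides, only $O(\kappa^{-2})$ cells have zones that reach the endpoints in question. A responsible cell is light, so it is used by a token of that bundle with probability at most $\theta_1$.

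Choose $\theta_1$ so that both probabilities are at most $\delta/(3\cdot4^\alpha\Lambda)$.

We now bound the credit of the silenced links in $\mathcal B$. By (9) and Lemma 1, event (ii) contributes at most $\delta/3$ to its expectation. Outside (ii), a responsible cell of a token $i$ has side at most $\kappa2^{\min(h,h_i)}$. By (10), all silenced links of $\mathcal B$ then belong to the set $\mathcal N$ of Lemma 2. Their credit is at most $2\Lambda(7\eta)^\alpha/\sigma\le\delta/3$. The expected silenced credit of each bundle is thus at most $2\delta/3$.

*3) Types and survivors*

For an unsilenced token $i$, define two integer powers of $1+\epsilon$:
$$\pi=q_i\text{ rounded down},\qquad J=(1-3\epsilon)^{-\alpha}I_i(\mathbf q)+\epsilon2^{-L}\text{ rounded up}.\tag{11}$$
Since $n_i\ge2^{-L}$,
$$\frac{G_{ii}\pi}{n_i+J}\ge(1-O(\epsilon))\,\gamma_i(\mathbf q).\tag{12}$$

The *type* $\tau$ of the token records its bundle, the tuple $(A_i,A'_i,\pi,J)$, and whether it is boosted. Because $\sigma2^{-L}\le q_i\le2^{O(L)}$ and $I_i(\mathbf q)\le2^{O(L)}$, a bundle has at most $N_0\le\mathrm{poly}$ types. Put
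$$u_{i\tau}=\Pr(i\text{ is an unsilenced token of type }\tau),\qquad u_\tau=\sum_iu_{i\tau}.$$
Let $w_{i\tau}$ be the expectation of $c_i$ times the indicator of the same event.

Set $\theta_2=\delta/(3\Lambda N_0)$, and drop all tokens whose type has $u_\tau<\theta_2$. By (9), this costs each bundle at most $\delta/3$ in expected credit. The remaining unsilenced tokens and the unsilenced steady links are the *survivors*. Set
$$\theta_3=\min\{\delta/4,\ \epsilon^4\theta_2/m\}.$$

Let $z_i$ be the expected credit of link $i$ on outcomes where it is steady or a token but does not survive. We have shown that $\sum_{i\in\mathcal B}z_i\le\delta$. The steady part of $z_i$ is at most $2S_i\Pr(i\text{ is silenced})\le\delta S_i/2$. The token part is at most $\delta S_i/2$ by (8). Hence $\mathbf z$ satisfies Lemma 3(a). Moreover,
$$\mathbb E[c_i;\,i\text{ survives}]\ge(1-5\epsilon)\rho_i-z_i.\tag{13}$$

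Each survivor has a *transmit cell* and a *receive cell*. For a token these are $A_i$ and $A'_i$. For a steady link they are the cells of side $\kappa$ containing its endpoints.

Let $a,b$ be survivors, possibly equal. The transmit cell of $b$ and the receive cell of $a$ both have side at most $\epsilon|T_b-R_a|$. For a token's cell, this holds because neither survivor is silenced. For a steady link's cell, it holds because $\kappa\le\epsilon$. Therefore, for all points $X$ and $X'$ in these two cells,
$$(1-3\epsilon)|T_b-R_a|\le|X-X'|\le(1+3\epsilon)|T_b-R_a|.\tag{14}$$

*4) Pooling*

We turn each outcome into a random pattern. Number the surviving tokens of each bundle with distinct numbers from $1,\dots,m$. Every link independently draws a *role*, which is $0$ with probability $1-\epsilon$ and each of $1,\dots,m$ with probability $\epsilon/m$.

A steady survivor with role 0 forms a singleton group with power $p_i$ and share one.

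A surviving token with number $k$ and type $\tau$ is replaced by the group of all links $i$ in its bundle that have role $k$ and $u_{i\tau}>0$. Give these links the weights
$$y_{i\tau}=\frac{m\,u_{i\tau}}{\epsilon\,u_\tau}\le\frac{m\theta_3}{\epsilon\theta_2}\le\epsilon^3.$$
Discard the group if its weights sum to more than $1+2\epsilon$. Otherwise, each member receives the power $\pi$ of the type and the share $x_i=y_{i\tau}/(1+2\epsilon)$. The groups are disjoint, because each link has one role.

Condition on the outcome and on link $i$ joining a given group. The other members' total weight has mean at most one and variance at most $\epsilon^3$. By Chebyshev's inequality, the group is discarded with probability at most $\epsilon$.

The group that replaces a survivor $b$ radiates at most $q_b$, from inside the transmit cell of $b$. Its receivers lie in the receive cell of $b$. By (14), the interference from other groups at any member of the group replacing $a$ is at most
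$$(1-3\epsilon)^{-\alpha}I_a(\mathbf q).\tag{15}$$

A steady singleton therefore has rate at least $(1-O(\epsilon))c_i$. For a group of type $\tau$, the bound (15) is at most $J$, so member $i$ has guaranteed SINR at least $\Gamma_{i\tau}=G_{ii}\pi/(n_i+J)$. This number depends only on $i$ and $\tau$. Averaging (12) over the outcomes at which $i$ itself is an unsilenced token of type $\tau$ gives
$$\phi_i(\Gamma_{i\tau})\ge(1-O(\epsilon))\,w_{i\tau}/u_{i\tau}.\tag{16}$$

To *spread* a group is to replace it by singletons with powers $x_i\pi$ and share one. They still radiate at most $\pi$ from the same cell, so (15) remains true for everyone else. By (14), member $i$ receives total power at most $(1+O(\epsilon))G_{ii}\pi$ from them. Its signal fraction, and hence its rate, is at least
$$(1-O(\epsilon))\,x_i\frac{\Gamma_{i\tau}}{1+\Gamma_{i\tau}}.\tag{17}$$

We spread every group of boosted type. This restores the power limits, because $\pi u_{i\tau}\le\mathbb E[q_i;\,i\text{ bursts}]\le\theta_3P_i$ implies
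$$x_i\pi\le\frac{m\theta_3}{\epsilon\theta_2}P_i\le P_i.$$
A boosted token has $c_i\le\min\{2\epsilon,\gamma_i(\mathbf q)\}$, so $s_i(\mathbf q)\ge c_i/(1+2\epsilon)$. For boosted types, (16) therefore also holds with $\Gamma_{i\tau}/(1+\Gamma_{i\tau})$ on its left side. For other types, $u_{i\tau}>0$ already implies $\pi\le P_i$.

For Theorem 2 we spread all remaining token groups too, so that the pattern is a slot. A link with $r_i\ge\epsilon\ln(1+S_i)$ never bursts, since $\theta_3\le\epsilon$. Thus every member of these groups has $\phi_i(\gamma)=\gamma/(1+\gamma)$, and (16) applies directly to (17).

In both constructions, link $i$ has rate at least $(1-O(\epsilon))X_i$ in the pattern, where
$$X_i=\begin{cases}c_i&\text{if }i\text{ is a steady survivor with role }0,\\[2pt]\dfrac{m\,w_{i\tau}}{\epsilon\,u_\tau}&\text{if }i\text{ is in an undiscarded group of type }\tau,\\[6pt]0&\text{otherwise.}\end{cases}$$

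*5) Sampling*

By (8), $w_{i\tau}\le2\rho_i$. Hence $0\le X_i\le2\rho_i/\theta_3$ in all cases.

For each retained type, the expected number of surviving tokens is $u_\tau$. If $u_{i\tau}>0$, link $i$ ends up in the undiscarded group of each such token with probability at least $(1-\epsilon)\epsilon/m$. The type therefore contributes at least $(1-\epsilon)w_{i\tau}$ to $\mathbb EX_i$. Adding the steady part and using (13),
$$\mathbb EX_i\ge(1-\epsilon)\,\mathbb E[c_i;\,i\text{ survives}]\ge(1-6\epsilon)\rho_i-z_i.$$

Draw $K=\lceil2L/(\epsilon\theta_3)^2\rceil$ independent patterns. By Hoeffding's inequality, the average of $X_i$ falls more than $\epsilon\rho_i$ below its mean with probability at most $\exp(-K\epsilon^2\theta_3^2/2)<1/M$. Hence some draw satisfies
$$\frac1K\sum_{k=1}^KX_i^k\ge(1-7\epsilon)\rho_i-z_i\qquad\forall i.\tag{18}$$

Run each pattern for time $(1-\epsilon)/K$, and deliver $\mathbf z$ in the remaining time by Lemma 3(a). Every link receives at least $(1-O(\epsilon))\rho_i$. Finally, the members of a group share a power, a transmit cell and a receive cell, and each cell has diameter at most $\sqrt2\kappa2^{h_i}\le\epsilon\ell_i$. This proves both theorems. ∎

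### C. Proof of Theorem 3

After initialization, $\epsilon\le\gamma_0$.

*1) Selections and schedules*

Apply Appendix B, with $\phi_i(\gamma)=\ln(1+\gamma)$, to any schedule feasible for $P_{\gamma_0}$, and let $\mathbf r$ be its rate vector. No link is boosted. Every active link has $s_i\ge\epsilon/2\ge\sigma$, so a bundle has at most $m$ survivors, including the steady ones.

In each of the $K$ sampled patterns, turn every survivor into a channel, using its two cells and the rounding (11). By (14), this selection is 1-valid. By (12), each member of a group may use the corresponding channel if $C_1$ is large enough.

Give link $i$ the background share $z_i/\delta$. This is zero when $S_i<\gamma_0$, because such a link is never active. Multiply all shares by $1-\epsilon$ and round them up to multiples of $1/\lceil M/\epsilon\rceil$. The shares on each resource still sum to at most one. By (12), (16) and (18), $\tilde r_i\ge(1-O(\epsilon))r_i$. For large enough $C_2$, the selection therefore has value at least $\sum_iU_i(r_i)$.

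There are finitely many selections, so some 1-valid selection has value at least $\mathrm{OPT}$.

Conversely, Lines 7 and 8 turn any $(1+O(\epsilon))$-valid selection into a schedule with guaranteed SINRs at least $(1-O(\epsilon))\gamma_0$ and rates at least $(1-O(\epsilon))\tilde r_i$. It remains to find such a selection of value at least $(1-\epsilon)\mathrm{OPT}$.

*2) Shifted boxes*

Choose the origin at the outset so that all nodes lie in the cell $[0,2^{L+1})^2$. Let $W=1/\epsilon$, and let $\Xi$ be the least power of two with $\Xi\ge18W(L+2)/\epsilon$. For $g=0,\dots,L+1$, the *boxes* of level $g$ are the dyadic squares of side $\Xi2^g$, translated by a common integer vector in $[0,\Xi2^{L+1})^2$. Under inclusion, they form a forest with $L+2$ levels.

A transmitter is *padded* if, for every $g$, the disc of radius $4W2^g$ around it lies in one box of level $g$. For a uniformly random shift, this fails with probability at most $9W/\Xi$ per coordinate and level, and hence at most $\epsilon$ overall.

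Delete the links whose transmitters are not padded, and delete the bundles that become empty. The other bundles keep their lists of options. Validity is preserved, and a fixed allocation loses only the utilities of the deleted links. As these are nonnegative, some shift leaves a 1-valid selection of value at least $(1-\epsilon)\mathrm{OPT}$.

From now on, consider only cells of levels $0,\dots,L+1$ that contain a remaining transmitter.

*3) Local constraints*

For a bundle $\mathcal B$ of scale $h$, fix one of its remaining transmitters $o$. A cell of level $g$ is *close* to $\mathcal B$ if $g\ge h$ and it is within $W2^g$ of $o$. The root is close, as is the parent of any other close cell.

A *fringe* cell is a child of a close cell that is not itself close. It is *inner* if its level is $h-1$, and *outer* otherwise. The home of every bundle is either close or contained in exactly one fringe cell.

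Give each cell $H$ the following variables:

- the option of the bundle whose home is $H$, if there is one;
- for each pattern $k$, the total power $Q_k(H)$ of the channels of all bundles with home contained in $H$;
- the contribution $F_a(H)$ of those bundles to the left side of (3), for each of the $Km$ channel positions $a$ of each relevant bundle. A bundle of scale $h$ is relevant if $h$ exceeds the level of $H$ and the level-$h$ ancestor of $H$ is close to it. An unused position has $F_a(H)=0$.

There are $O(LW^2)$ relevant bundles. In $Q$ and $F$, round each channel's term up to a multiple of $\epsilon^42^{-L}/(Mm)$. Allow values up to $Mm\,2^{CL+1}$, which covers every 1-valid selection. The variables of a cell then occupy $\mathrm{poly}$ bits.

We impose two kinds of constraint. First, each $Q_k(H)$ and $F_a(H)$ equals the contribution of the bundle with home $H$ plus the corresponding variables of the children of $H$. Second, each channel $a$ of $\mathcal B$ in pattern $k$ satisfies
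$$\sum_{\substack{b\ne a\text{ in pattern }k\\\text{home of }b\text{ close}}}\frac{\pi_b}{\operatorname{dist}(A_b,A'_a)^\alpha}+\sum_{H\text{ inner}}F_a(H)+\sum_{H\text{ outer}}\frac{Q_k(H)}{\operatorname{dist}(H,A'_a)^\alpha}\le(1+C_3\epsilon)J_a.\tag{19}$$

Every transmit cell lies in its bundle's home. So the left side of (19) is at least that of (3), and the constraints imply $(1+C_3\epsilon)$-validity.

In the other direction, $A'_a$ lies within $5\cdot2^h$ of $o$. An outer cell of level $g$ is therefore at least $(W-5)2^g$ from $A'_a$, while its diameter is $\sqrt2\,2^g$. Aggregation thus inflates each term by a factor $1+O(\epsilon)$, and rounding adds at most $\epsilon J_a$ in total. For large enough $C_3$, every 1-valid selection satisfies the constraints.

*4) Recursion*

For each constraint there is a padded transmitter $T$ such that every cell $H'$ involved satisfies
$$\operatorname{dist}(T,H')\le3W\operatorname{side}(H').\tag{20}$$
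For (19), take $T=o$. For a constraint of the first kind at $H$, take any remaining transmitter in $H$. That constraint involves only $H$, its children, and possibly the home of a relevant bundle of scale $h$, which is within $(W+2)2^h$ of $T$.

Attach each cell of level $g$ to the level-$g$ box that contains its lower left corner. A box then carries at most $\Xi^2$ cells, and hence $\mathrm{poly}$ bits. By (20) and padding, all variables of a constraint are attached to boxes containing $T$. These boxes lie on one root-to-leaf path.

The objective $\sum_{\mathcal B}V_{\mathcal B}$ can now be maximized exactly. At a box, with the variables of its ancestors fixed, try every assignment to its own variables. Check the constraints whose deepest variable belongs to this box, and then solve its at most four children independently. No constraint involves two different child subtrees, so the recursion is correct.

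It takes time $(4\cdot2^{\mathrm{poly}})^{L+2}=2^{\mathrm{poly}}$. Trying all $\Xi^24^{L+1}$ shifts preserves this bound. The best result is $(1+O(\epsilon))$-valid and has value at least $(1-\epsilon)\mathrm{OPT}$, so Step 1 completes the proof. ∎
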